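# Local Minimizers of the Doubly Constrained Robust Capon Problem: The Roles of the Ellipsoid and of the Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beck and Eldar proved strong duality for the generalized doubly constrained robust (GDCR) Capon problem, in which the steering vector lies on a sphere and inside an ellipsoid. We ask when this problem has spurious, that is, nonglobal, local minimizers, and how many it can have. Among ellipsoids that are centered on the sphere and exclude the origin, we show that those giving no spurious minimizer for any covariance are exactly the balls and the spheroids whose axis is the nominal steering vector. For one source in white noise, there are at most two strict spurious minimizers, whatever the ellipsoid and the number $n$ of sensors. This bound is attained for every $n\ge3$. For $K\ge2$ sources in white noise, the largest number of strict spurious minimizers over all ellipsoids lies between $n-K-2$ and $8Kn$. The lower bound holds for every such covariance and for arbitrarily small feasible sets.

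**Index Terms**—Four-vertex theorem, local nonglobal minimizers, nonconvex quadratic optimization, robust Capon beamforming.

## I. INTRODUCTION

A Capon beamformer for an array of $n$ sensors uses weights proportional to $R^{-1}a$, where $R\succ0$ is the data covariance and $a\in\mathbb C^n$ is the steering vector. When $a$ is uncertain, it can be estimated by solving

$$
\text{(GDCR)}\qquad \min_{a\in\mathbb C^n}\{a^*R^{-1}a:\ \|a\|^2=n,\ (a-a_0)^*D(a-a_0)\le\epsilon\}. \tag{1}
$$

Li, Stoica, and Wang [2] treated the case $D=I$. Beck and Eldar [1], building on [3], showed that (1) has no duality gap for a general ellipsoid, and that a global solution can be recovered from a semidefinite program.

These results do not say what a local method applied to (1) can converge to. Does passing from a ball to an ellipsoid create local minimizers that are not global? We call such minimizers *spurious*.

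For one quadratic constraint the question is well understood. The real trust region subproblem has at most one spurious minimizer [4]. The real generalized subproblem has at most two under a definiteness assumption [6], and its complex version has none under standard assumptions [5]. For two constraints, local optimality conditions for real homogeneous problems are given in [7]. The algebraic degree formula of [8] bounds the number of stationary points of a generic real problem by $O(n^2)$. Waldspurger and Waters [9] showed that factorized semidefinite programs can have spurious minimizers even when the relaxation is exact. None of these results determines the behavior of (1).

We say that $R$ describes *$K$ sources in white noise* if $R-\sigma^2I$ is positive semidefinite of rank $K$ for some $\sigma^2>0$. We prove three results.

1. *Shape of the ellipsoid.* Suppose that $\|a_0\|^2=n$ and $0<\epsilon<a_0^*Da_0$. Then (1) has no spurious minimizer for every $R$ if and only if $D=\lambda I+\mu a_0a_0^*$ for some real $\lambda,\mu$.
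2. *One source.* There are at most two strict spurious minimizers, and two can occur whenever $n\ge3$.
3. *Several sources.* For every covariance with $K\ge2$ sources, the maximal number of strict spurious minimizers over all ellipsoids is between $n-K-2$ and $8Kn$.

Thus a single interferer changes the worst-case count from two to order $n$. We do not determine the optimal dependence on $K$ in the third result.

The correspondence is organized as follows. Section II describes the Lagrangian at a spurious minimizer. Section III characterizes the ellipsoids that have no spurious minimizers. Section IV treats one source, by reducing the problem to the geometry of a plane curve. Section V treats several sources and ends with two examples.

The conjugate transpose is denoted by $(\cdot)^*$, and real and imaginary parts by $\Re$ and $\Im$. A *quadratic function* has the form $z^*Az+2\Re(b^*z)+c$ with $A$ Hermitian. We write $(x;y)$ for a stacked column. Vectors are *$\mathbb R$-independent* if they are linearly independent over the reals.

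## II. PROBLEM FORMULATION AND MATHEMATICAL BACKGROUND

We assume that $D\succ0$ and rescale the sphere to have radius one. With $Q=R^{-1}$, problem (1) becomes

$$
\min\{f(a):\ \|a\|=1,\ g(a)\le0\}, \tag{2}
$$

where $f(a)=a^*Qa$ and $g(a)=(a-a_0)^*D(a-a_0)-\epsilon$. Put $b=Da_0$. At a given point $a$, put

$$
h=Da-b,\qquad T=\{\delta\in\mathbb C^n:\ \Re(a^*\delta)=\Re(h^*\delta)=0\}.
$$

A local minimizer of a problem with one equality and one inequality is called *nondegenerate* if:

- the inequality is active and has a positive multiplier;
- the two constraint gradients are $\mathbb R$-independent;
- the Hessian of the Lagrangian is positive definite on their common real orthogonal complement.

Such a minimizer is strict. It persists, and moves continuously together with its multipliers, under small changes of the coefficients of the problem [10].

We also use the extended S-lemma, in the form given in [1, Theorem II.1].

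**Theorem II.1 (Extended S-Lemma):** Let $f_1,f_2,f_3$ be quadratic functions on a complex space, and suppose that $f_2$ takes both signs on $\{f_1>0\}$. If $f_3\ge0$ on $\{f_1\ge0,\ f_2=0\}$, then $f_3\ge\alpha f_1+\beta f_2$ everywhere, for some $\alpha\ge0$ and $\beta\in\mathbb R$.

The following lemma is our basic tool. Its last step adapts an implicit function argument used for real problems in [5], [7].

**Lemma II.1:** Let $a$ be a spurious minimizer of (2). Then $g(a)=0$, the vectors $a,h$ are $\mathbb R$-independent, and there are unique $s\in\mathbb R$ and $\nu>0$ such that

$$
Ha=b,\qquad H=D+sI+\nu Q. \tag{3}
$$

The matrix $H$ is nonsingular, has a negative eigenvalue, and is positive semidefinite on $T$. Moreover,

$$
y^*Hy<0\quad\Longrightarrow\quad a^*y\text{ and }h^*y\text{ are }\mathbb R\text{-independent}. \tag{4}
$$

*Proof:* Let $a+\delta$ be feasible with $f(a+\delta)<f(a)$. The complex line $a+\mathbb C\delta$ meets the sphere in a circle. On this circle $f$ agrees with a real affine function, so every local minimizer on the circle is global on it. Hence the circle contains infeasible points arbitrarily close to $a$, and $g(a)=0$.

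If $h=\lambda a$ with $\lambda$ real, then $g(a+\zeta\delta)=|\zeta|^2\delta^*(D-\lambda I)\delta$ on the circle. The whole circle would then be feasible. Therefore $a,h$ are $\mathbb R$-independent.

The first- and second-order necessary conditions give unique $\alpha\ge0$ and $\beta\in\mathbb R$ such that $H_0=Q+\alpha D-\beta I$ satisfies $H_0a=\alpha b$ and is positive semidefinite on $T$. For every unit vector $a'$,

$$
f(a')-f(a)+\alpha g(a')=(a'-a)^*H_0(a'-a). \tag{5}
$$

Since $a$ is not global, there is $y$ with $y^*H_0y<0$. For any such $y$, no nonzero complex multiple of $y$ lies in $T$. This says that $a^*y$ and $h^*y$ are $\mathbb R$-independent.

Suppose that $H_0v=0$ with $v\ne0$. By the implicit function theorem, for small real $t$ there is a small $\zeta(t)\in\mathbb C$ such that $a'=a+tv+\zeta(t)y$ satisfies both constraints with equality. By (5),

$$
f(a')-f(a)=|\zeta(t)|^2y^*H_0y.
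$$

Local minimality forces $\zeta(t)=0$. Then $\|a+tv\|=1$ for all small $t$, which is impossible. Thus $H_0$ is nonsingular. In particular $\alpha>0$, and we take $H=H_0/\alpha$. ∎

Conversely, a negative direction gives a better feasible point in closed form.

**Lemma II.2:** Suppose that $\|a\|=1$, $g(a)=0$, and (3) holds with $\nu>0$. If $H$ is positive semidefinite on $T$ and $y^*Hy<0$ for some $y$, then $a$ is not a global minimizer.

*Proof:* As above, (4) holds. Hence there is $\zeta\ne0$ with

$$
2\Re(\zeta a^*y)=-\|y\|^2,\qquad 2\Re(\zeta h^*y)=-y^*Dy.
$$

The point $a'=a+y/\bar\zeta$ satisfies $\|a'\|=1$ and $g(a')=0$. By (5), $f(a')<f(a)$. ∎

For real $(s,\nu)$ such that the matrix $H$ in (3) is nonsingular, define

$$
a(s,\nu)=H^{-1}b,\qquad \Psi(s,\nu)=\big(\|a(s,\nu)\|^2,\ g(a(s,\nu))\big).
$$

**Lemma II.3:** Suppose that (2) has $k$ strict spurious minimizers. Then there is a regular value $(\eta_1,\eta_2)$ of $\Psi$, arbitrarily close to $(1,0)$, such that the problem with constraints $\|a\|^2=\eta_1$ and $g(a)\le\eta_2$ has $k$ nondegenerate spurious minimizers.

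*Proof:* Choose disjoint closed balls around the given points, in each of which the given point is the unique minimizer. By Sard's theorem, we can let $(\eta_1,\eta_2)\to(1,0)$ through regular values.

Independence of the constraint gradients gives perturbed feasible points tending to each given point. Hence minimizers of the perturbed problems over the balls tend to the given points, and are eventually local minimizers. Their multipliers also converge. They therefore eventually have an active inequality, $\nu>0$, and a nonsingular $H$ with a negative eigenvalue. By Lemma II.2 they are spurious.

Suppose that $\delta^*H\delta=0$ for a nonzero $\delta\in T$ at one of these points. Since $H$ is positive semidefinite on $T$, the vector $H\delta$ lies in the real span of $a$ and $h=-sa-\nu Qa$. Thus $\delta$ is the derivative of $a(s,\nu)$ in some nonzero real direction. Since $\delta\in T$, the derivative of $\Psi$ in that direction vanishes. This contradicts regularity. ∎

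## III. ELLIPSOIDS WITHOUT SPURIOUS MINIMIZERS

We first show that spurious minimizers require data that cannot be made real.

**Proposition III.1:** If $R$, $D$, and $a_0$ are real in some orthonormal basis of $\mathbb C^n$, then (2) has no spurious minimizer.

*Proof:* In this basis the matrix $H$ of Lemma II.1 is real and nonsingular. Thus $a=H^{-1}b$ and $h$ are real. A real eigenvector for a negative eigenvalue of $H$ contradicts (4). ∎

The proposition applies when $R$ and $D$ commute. It also applies when $R$, $D$, and $a_0$ are all invariant under complex conjugation combined with reversal of the sensor order, as in forward-backward processing.

**Theorem III.1 (Characterization):** Suppose that $\|a_0\|=1$ and $0<\epsilon<a_0^*Da_0$. The following two statements are equivalent:

1. for every $R\succ0$, problem (2) has no spurious minimizer;
2. $D=\lambda I+\mu a_0a_0^*$ for some real $\lambda,\mu$.

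If they fail, then (2) has a strict spurious minimizer for a nonempty open set of covariances.

*Proof:* Suppose that 2) holds. Choose an orthonormal eigenbasis of $R$, with phases that make $a_0$ real. Then $D$ is real too, and Proposition III.1 applies.

Suppose that 2) fails. Choose an orthonormal basis in which $D$ and $a_0$ are real. There is a real unit vector $y\perp b$ that is not an eigenvector of $D$. Otherwise $D$ would be scalar on $b^\perp$, the vector $a_0=D^{-1}b$ would be parallel to $b$, and 2) would hold.

Along the unit vectors $(a_0+ity)/\sqrt{1+t^2}$, $t\ge0$, the function $g$ starts at $-\epsilon$ and tends to $y^*Dy+a_0^*Da_0-\epsilon>0$. Let $a$ be a point of this path with $g(a)=0$. Then $b^*a>0$, and $\Im a$ is a nonzero multiple of $y$.

The functionals $a^*$ and $h^*$, restricted to $b^\perp$, are $\mathbb R$-independent. Indeed, a dependence means that

$$
\mu_1a+\mu_2Da=\zeta b
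$$

with real $(\mu_1,\mu_2)\ne0$. Multiplying by $a^*$ shows that $\zeta$ is real. Taking imaginary parts gives $\mu_1y+\mu_2Dy=0$, contrary to the choice of $y$.

The two functionals are therefore either complex independent or nonreal multiples of each other. In both cases there is $v\in b^\perp$ for which $a^*v$ and $h^*v$ are $\mathbb R$-independent. Equivalently, $T\cap\mathbb Cv=\{0\}$.

As in [9], we now choose the Hessian first and the objective afterwards. Write $b^\perp=\mathbb Cv\oplus W$, and let $H$ be the matrix of the Hermitian form

$$
\zeta_1a+\zeta_2v+x\ \longmapsto\ (b^*a)|\zeta_1|^2-\theta|\zeta_2|^2+\|x\|^2,\qquad x\in W.
$$

Then $Ha=b$. For $\theta=0$ the form is positive semidefinite with kernel $\mathbb Cv$, so it is positive definite on $T$. This remains true for small $\theta>0$, and then $v^*Hv<0$.

Choose $s$ so negative that $Q=H-D-sI\succ0$. For $R=Q^{-1}$, the point $a$ is a nondegenerate local minimizer. It is spurious by Lemma II.2. Both properties persist under small changes of $R$. ∎

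In particular, an ellipsoid can be arbitrarily small and arbitrarily close in shape to a ball, and still produce spurious minimizers.

## IV. ONE SOURCE IN WHITE NOISE

**Theorem IV.1 (One Source):** Let $R=\sigma^2I+Pvv^*$ with $\sigma^2,P>0$ and $\|v\|=1$.

1. For every $D\succ0$, $a_0$, and $\epsilon$, problem (2) has at most two strict spurious minimizers.
2. If $n\ge3$, there are $D\succ0$, a unit vector $a_0$, and $\epsilon>0$ for which it has two.

The second part is Example 2 in Section V. For the first part, note that minimizing $f$ on the sphere is the same as maximizing $|w|$, where $w=v^*a$. We therefore study a problem in the complex plane.

### A. A Planar Problem

Let $J=(p_-,p_+)$ be a bounded interval. Consider the $2\times2$ Hermitian matrix function

$$
M(s)=M_0+sM_1-\sum_j\frac{u_ju_j^*}{|s-p_j|},\qquad s\in J, \tag{6}
$$

where the sum is finite, $u_j\in\mathbb C^2$, and $p_j\in\mathbb R\setminus J$. We make two assumptions:

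- for each endpoint of $J$, the vectors $u_j$ whose pole is that endpoint span $\mathbb C^2$;
- $M_{22}(s_\infty)>0$ for some $s_\infty\in J$.

For $w\in\mathbb C$, put

$$
x(w)=(1;w),\qquad V(w)=\max_{s\in J}x(w)^*M(s)x(w),\qquad \Sigma=\{V\le0\}.
$$

The function being maximized has a negative second derivative and tends to $-\infty$ at both ends of $J$. Its maximizer $s(w)$ and the function $V$ are therefore real analytic. The second assumption makes $\Sigma$ compact.

**Proposition IV.1:** If $0$ is a regular value of $V$, then either $|w|$ has at most three local maximizers on $\Sigma$, or all its local maximizers have the same modulus.

The proof counts circles that touch $\partial\Sigma$ twice. It is inspired by classical arguments around the four-vertex theorem (see [11]), but does not use that theorem.

*Proof:* The boundary $\partial\Sigma$ is a finite union of closed analytic curves. At a boundary point $w$, with $x=x(w)$ and $s=s(w)$, we have

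$$
x^*M(s)x=x^*M'(s)x=0,\qquad M(s)x=\lambda(-\bar w\xi;\xi), \tag{7}
$$

where $\lambda>0$ and $\xi\in\mathbb C$ is the outward unit normal. In particular,

$$
M(s(w))\not\preceq0\qquad\text{for every }w\in\partial\Sigma. \tag{8}
$$

*Step 1: Pairs of boundary points.* Let $U$ have columns $u_j$, and put

$$
\Lambda(t)=\operatorname{diag}(|t-p_j|),\qquad
A(t)=\begin{pmatrix}M_0+tM_1&U\\U^*&\Lambda(t)\end{pmatrix}.
$$

The matrix $A(t)$ is affine in $t\in J$. For $X=(x;y)$,

$$
X^*A(t)X=x^*M(t)x+\big\|\Lambda(t)^{-1/2}\big(U^*x+\Lambda(t)y\big)\big\|^2. \tag{9}
$$

To a boundary point we attach $X=(x;-\Lambda(s)^{-1}U^*x)$. Then $A(s)X=(M(s)x;0)$. By (7) and (9), the affine function $X^*A(t)X$ has a double zero at $s$, so it vanishes identically.

Take distinct boundary points $w_1,w_2$ and square roots $r_1,r_2$ of their normals. Define

$$
Z=\bar r_1\bar r_2(w_2-w_1),\qquad \ell(t)=X_1^*A(t)X_2.
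$$

By (7), $\ell(s_1)=\lambda_1\bar\xi_1(w_2-w_1)$ and $\ell(s_2)=\lambda_2\xi_2(\bar w_1-\bar w_2)$. Hence

$$
\ell(s_1)\overline{\ell(s_2)}=-\lambda_1\lambda_2Z^2. \tag{10}
$$

This identity has two consequences.

**(a)** *If $Z$ is real, then $M(t)\preceq0$ for some $t$ strictly between $s_1$ and $s_2$.*

Indeed, (10) is negative, so $s_1\ne s_2$ and $\ell$ vanishes at such a $t$. The form $A(t)$ then vanishes on the span of $X_1,X_2$. Since $x_1,x_2$ span $\mathbb C^2$, (9) gives $M(t)\preceq0$.

**(b)** *If $\Re Z=0$ and $s_1\ne s_2$, then there is a circle or line $\Gamma$ through $w_1,w_2$ along which $V$ has zero first derivative and negative second derivative at both points.*

Here (10) is positive, so all values of $\ell$ are real multiples of $\ell(s_1)$. Let $c$ range over the real line $\Re(c\,\ell(s_1))=0$. Then $X=X_1+cX_2$ satisfies $X^*A(t)X=0$ for every $t$. Its upper block is $(1+c)x(w_c)$, where

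$$
w_c=\frac{w_1+cw_2}{1+c}.
$$

These points trace a circle or line $\Gamma$ through $w_1$ and $w_2$. For the indices with $p_j=p_-$, the entries of $U^*x+\Lambda(t)y$ in (9) are

$$
u_j^*\left(\frac{s_1-t}{s_1-p_-}\,x_1+c\,\frac{s_2-t}{s_2-p_-}\,x_2\right).
$$

These $u_j$ span $\mathbb C^2$, and so do $x_1,x_2$. For $|c|\le1$, the norm of these entries is therefore at least a positive constant times

$$
|s_1-t|+|c|\,|s_2-t|\ge|c|\,|s_1-s_2|.
$$

Since $t-p_-$ is bounded, (9) gives $V(w_c)\le-C|c|^2$ for small $c$, with $C>0$. The same argument applies at $w_2$, which proves (b).

*Step 2: One boundary component.* Parametrize a component by arclength $\alpha$, with period $L$ and with $\Sigma$ on the left. Choose a continuous square root $r(\alpha)$ of the normal. If $\kappa$ denotes the curvature, then

$$
w'=ir^2,\qquad r'=i\kappa r/2. \tag{11}
$$

The values of $s(w)$ on the component form an interval. By (a) and (8), $\Im Z(\alpha,\beta)$ does not vanish for $\alpha<\beta<\alpha+L$. Since $Z\sim i(\beta-\alpha)$ as $\beta\downarrow\alpha$,

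$$
\Im Z(\alpha,\beta)>0,\qquad \alpha<\beta<\alpha+L. \tag{12}
$$

Letting $\beta\uparrow\alpha+L$ in (12) shows that $r(\alpha+L)=-r(\alpha)$.

Write $\overline{r(\alpha)}r(\beta)=e^{i\vartheta}$ and $d=|w(\beta)-w(\alpha)|$. At a zero of $\Re Z$ we have $Z=id$, and (11) gives

$$
\partial_\alpha\Re Z=\tfrac d2\kappa(\alpha)-\sin\vartheta,\qquad
\partial_\beta\Re Z=\tfrac d2\kappa(\beta)-\sin\vartheta.
$$

Suppose that $s$ takes different values at the two points. The curve $\Gamma$ of (b) is tangent to the component at both. Its curvature with respect to the inward normal is

$$
-\frac{2\Re\big(\bar\xi_1(w_2-w_1)\big)}{d^2}=\frac{2\sin\vartheta}{d}
$$

at the first point, and has the same value at the second. By (b), this value exceeds both $\kappa(\alpha)$ and $\kappa(\beta)$. Therefore

$$
\Re Z=0,\ \ s(w(\alpha))\ne s(w(\beta))\quad\Longrightarrow\quad
\partial_\alpha\Re Z<0,\ \ \partial_\beta\Re Z<0. \tag{13}
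$$

*Step 3: All local maximizers lie on one component.* Let $w_1$ be a local maximizer of $|w|$ on $\Sigma$. It is a nonzero boundary point, with curvature at least $1/|w_1|$. We claim that $M(t)\not\preceq0$ for every $t$ between $s_1$ and $s_\infty$. We may assume that $s_1\ne s_\infty$.

The function $V$ has positive second derivative along the tangent line at $w_1$. Consider $x(w)^*M(s)x(w)$ as a function of $s$ and of $w$ on this line. It is stationary at $(s_1,w_1)$, and its Hessian is positive in some direction. By continuity, we can take both components of that direction to be nonzero. Consequently there is a nonzero tangent vector $\zeta$ such that, with

$$
\mu=\frac{s-s_1}{s_\infty-s_1},\qquad \tilde x(s)=(1-\mu)x_1+\mu(0;\zeta),
$$

the function $\psi(s)=\tilde x(s)^*M(s)\tilde x(s)$ satisfies $\psi(s_1)=\psi'(s_1)=0$ and $\psi''(s_1)>0$. Also $\psi(s_\infty)=|\zeta|^2M_{22}(s_\infty)>0$.

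By (6), $\psi$ is a cubic polynomial minus $\sum_jb_j/|s-p_j|$, with all $b_j\ge0$. Taking the second divided difference at $s_1,s_1,s$ gives

$$
\frac{\psi(s)}{(s-s_1)^2}=(\text{an affine function})-\sum_j\frac{b_j}{(s_1-p_j)^2|s-p_j|}.
$$

This function is concave and is positive at $s_1$ and $s_\infty$. Hence $\psi>0$ strictly between them, which proves the claim.

Suppose that another local maximizer $w_2$ lies on a different component. Moving the first point once around its component changes $Z$ to $-Z$, so $Z$ is real somewhere on the way. By (a) and (8), there is a $t$ with $M(t)\preceq0$ that separates the ranges of $s$ on the two components. This $t$ lies between $s_\infty$ and one of $s_1,s_2$, contradicting the claim.

*Step 4: Counting.* Suppose that there are at least four local maximizers, not all of the same modulus. On their common component, $|w|^2$ is analytic and nonconstant, so they are strict. Choose four of them, at parameters $c_0<c_2<c_4<c_6<c_8=c_0+L$, with $c_0$ a global maximizer. For odd $k$, let $c_k$ minimize $|w|$ on $[c_{k-1},c_{k+1}]$.

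At each $c_k$ the function $|w|^2$ is stationary, so $w(c_k)=\rho_kr(c_k)^2$ with $\rho_k$ real. We have $0<\rho_k\le\rho_0$ for even $k$, and $|\rho_k|<\rho_{k\pm1}$ for odd $k$. Writing $r(c_k)=e^{i\vartheta_k}r(c_0)$, we obtain

$$
Z(c_j,c_k)=(\rho_k-\rho_j)\cos(\vartheta_k-\vartheta_j)+i(\rho_k+\rho_j)\sin(\vartheta_k-\vartheta_j). \tag{14}
$$

Apply (12) first to the pairs $(c_0,c_k)$ and then to consecutive pairs. It follows that the angles can be chosen so that

$$
0=\vartheta_0<\vartheta_1<\dots<\vartheta_8=\pi.
$$

At most one consecutive gap is $\pi/2$ or more. Thus, with at most one exception, $\Re Z(c_k,c_{k+1})$ is negative for even $k$ and positive for odd $k$.

Choose a smooth $\tau$ with $\tau'>0$, $\tau(\alpha+L)=\tau(\alpha)+L$, and $\tau(c_k)=c_{k+1}$. Put $F(\alpha)=\Re Z(\alpha,\tau(\alpha))$. For at least three even $k$ we have $F(c_k)<0<F(c_{k+1})$. Each of these three intervals contains a zero of $F$ with $F'\ge0$. By (13), at each such zero

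$$
s(w(\alpha))=s(w(\tau(\alpha))). \tag{15}
$$

On the other hand, $s$ takes each value at most twice on the component. If it took a value $t$ three times, the forms $M(t)$ and $M'(t)$ would vanish at three points, and hence on the circle or line through them. The component would then be a circle, on which $|w|$ cannot have four strict local maxima.

Thus $s$ is strictly monotone on each of the two arcs joining its minimum to its maximum. Each of the three arcs $[\alpha,\tau(\alpha)]$ in (15) is therefore a sublevel set or a superlevel set of $s$. Two of them are of the same kind, so one contains the other. This is impossible because $\tau$ is strictly increasing. ∎

### B. Proof of the Upper Bound in Theorem IV.1

Suppose that there are three strict spurious minimizers $a_1,a_2,a_3$. By Lemma II.3 and a rescaling, we may assume that they are nondegenerate.

Write $a=(w;z)$ in an orthonormal basis that begins with $v$ and diagonalizes the compression of $D$ to $v^\perp$. Let $d_j>0$ be the eigenvalues of this compression. With $x=x(w)$, we can write

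$$
g(a)+s(\|a\|^2-1)=x^*(M_0+sM_1)x+\sum_j\Big(2\Re(\bar z_ju_j^*x)+(d_j+s)|z_j|^2\Big). \tag{16}
$$

For $s>p_-:=-\min_jd_j$, the minimum of (16) over $z$ is $x^*\widehat M(s)x$, where

$$
\widehat M(s)=M_0+sM_1-\sum_j\frac{u_ju_j^*}{s+d_j}.
$$

The first two derivatives of this minimum in $s$ are $\|a\|^2-1$ and $-2\sum_j|z_j|^2/(s+d_j)$, evaluated at the minimizing $z$.

At $a_k$, after renaming the multipliers, $H=D+s_kI-\nu_kvv^*$. For $y\perp v$, (3) gives $h^*y=-s_ka_k^*y$, so a unimodular multiple of $y$ lies in $T$. Thus $H$ is positive definite on $v^\perp$, which means that $s_k>p_-$.

By (3), the $z$-part of $a_k$ minimizes (16) at $(s_k,w_k)$. It is nonzero, since otherwise $a_k$ would be a global minimizer. Hence $s_k$ is the unique maximizer of $x(w_k)^*\widehat M(s)x(w_k)$. In particular $w_k$ determines $a_k$, so the three $w_k$ are distinct.

By the implicit function theorem, for $w$ near $w_k$ there is $\hat s(w)$ near $s_k$ at which the minimizing point $a(w)$ lies on the sphere. Then

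$$
g(a(w))=x(w)^*\widehat M(\hat s(w))x(w).
$$

Since $a_k$ is a strict local minimizer, this value is positive for $w\ne w_k$ near $w_k$ with $|w|\ge|w_k|$. Choose disjoint small closed discs $B_k$ around the $w_k$ on which this holds. Choose them also so that $|w|$ on each disc stays below its maximum over the feasible set of (2).

Take $p_+>0$ larger than all values of $\hat s$ on these discs, and set

$$
M(s)=\widehat M(s)-\theta\left(\frac1{s-p_-}+\frac1{p_+-s}\right)I-\theta'\operatorname{diag}(1,0).
$$

Since $D\succ0$, we have $\widehat M_{22}(0)>0$. For small $\theta,\theta'>0$, the assumptions of Section IV-A therefore hold with $s_\infty=0$. By compactness, we also have $V>0$ on each $\partial B_k\cap\{|w|\ge|w_k|\}$. By Sard's theorem we can choose $\theta'$ so that $0$ is a regular value of $V$.

By (16), $\Sigma$ contains the first coordinate of every feasible point. The maximum of $|w|$ on $\Sigma\cap B_k$ is thus attained in the interior of $B_k$. This gives three local maximizers on $\Sigma$. A global maximizer is a fourth, of strictly larger modulus. This contradicts Proposition IV.1. ∎

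## V. SEVERAL SOURCES

**Theorem V.1 (Several Sources):** Let $R\succ0$.

1. If $R-\sigma^2I$ has rank $K$ for some $\sigma^2>0$, then (2) has at most $8Kn$ strict spurious minimizers.
2. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R$. Suppose that at least $m+2$ of them are smaller than $\lambda_2$, where $m\ge1$. Then there are $D\succ0$, a unit vector $a_0$, and $\epsilon>0$ for which (2) has at least $m$ nondegenerate spurious minimizers. The feasible set can be chosen to have arbitrarily small diameter.

For $K\ge2$ sources in white noise, the second part gives at least $n-K-2$ strict spurious minimizers. For any covariance with $\lambda_2>\lambda_3$, it gives at least $n-4$.

### A. The Upper Bound

The matrix $B=Q-\sigma^{-2}I$ has rank $K$. After a linear change of the multipliers, $H=D+sI+\nu B$. Write

$$
\omega=b^*H^{-1}b=p/q,\qquad q=\det H,\qquad p=b^*\operatorname{adj}(H)b.
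$$

Both polynomials have degree at most $n$ in $s$ and at most $K$ in $\nu$. At $a=H^{-1}b$, we have $\omega_s=-\|a\|^2$ and $\omega_\nu=-a^*Ba$. Consequently

$$
\Psi=\big(-\omega_s,\ \ s\omega_s+\nu\omega_\nu-\omega+a_0^*Da_0-\epsilon\big).
$$

By Lemmas II.1 and II.3, $k$ strict spurious minimizers give $k$ nonsingular solutions of a system $q^2\big(\Psi-(\eta_1,\eta_2)\big)=0$. Each equation is polynomial, of degree at most $2n$ in $s$ and at most $2K$ in $\nu$. Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ says that two polynomials of bidegree at most $(d_1,d_2)$ have at most $2d_1d_2$ nonsingular common zeros. Hence $k\le8Kn$. ∎

### B. The Lower Bound

We add one complex variable for each new minimizer. Let $S$ be the unit sphere of $\mathbb C^k$. For a quadratic function $Y$ and a complex affine function $u$ on $\mathbb C^k$, consider

$$
\mathrm P(Y,u):\qquad \min\{|x|^2:\ w\in S,\ x\in\mathbb C,\ Y(w)+|x|^2-2\Re(\bar xu(w))\le0\}.
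$$

**Lemma V.1:** Let $Y(w)=(w-c)^*B(w-c)-\kappa$ with $B\succ0$ and $\kappa>0$. Let $\hat w\in S$ satisfy $\Im(\hat w^*w)\ne0$ whenever $Y(w)\le0$. Put $y_0=Y(\hat w)>0$, $v=\hat w-c$, and

$$
u_t(w)=\frac1t\left(\frac{y_0+t^2}{2}+v^*B(w-\hat w)\right).
$$

For all $t<\sqrt{y_0}$ sufficiently close to $\sqrt{y_0}$, the point $(\hat w,t)$ is a nondegenerate local minimizer of $\mathrm P(Y,u_t)$.

*Proof:* Let $G$ be the constraint function, and put $\rho=(y_0-t^2)/(2t^2)>0$. With $w=\hat w+\delta$ and $x=t+\zeta$, expansion gives

$$
G+\rho(|x|^2-t^2)=\delta^*B\delta+(1+\rho)|\zeta|^2-\frac2t\Re(\bar\zeta v^*B\delta). \tag{17}
$$

Thus the constraint is active and the point is stationary, with multiplier $1/\rho$. The constraint gradients are independent, and the tangent space is given by $\Re\zeta=0$ and $\Re(\hat w^*\delta)=0$. The form (17) is positive definite there if

$$
\max_{\delta\ne0,\ \Re(\hat w^*\delta)=0}\frac{(\Im\,v^*B\delta)^2}{\delta^*B\delta}<t^2(1+\rho)=\frac{y_0+t^2}{2}. \tag{18}
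$$

Use the real inner product $\Re(\delta_1^*B\delta_2)$. The left side of (18) is the squared length of the component of $iv$ orthogonal to $B^{-1}\hat w$, namely

$$
y_0+\kappa-\frac{(\Im\,\hat w^*c)^2}{\hat w^*B^{-1}\hat w}.
$$

On $\{Y\le0\}$, the function $\Im(\hat w^*w)$ fills an interval with center $\Im(\hat w^*c)$ and radius $(\kappa\,\hat w^*B^{-1}\hat w)^{1/2}$. This interval misses zero, so the left side of (18) is less than $y_0$. The right side tends to $y_0$ as $t\uparrow\sqrt{y_0}$. ∎

In $\mathbb C^2$ this step can be repeated. Put $e=(1;0)$. Call a quadratic function $Y$ on $\mathbb C^2$ *$\eta$-small* if $Y(e)<0$ and $Y(w)>0$ for all $w\in S$ with $\|w-e\|\ge\eta$.

**Lemma V.2:** For each $\eta\in(0,1)$ there is $\eta'\in(0,1)$ with the following property. For every $\eta'$-small $Y$, there is an affine $u$ such that $Y-|u|^2$ is $\eta$-small and $\mathrm P(Y,u)$ has a nondegenerate local minimizer with $x\ne0$.

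*Proof:* A complex line through $w\in S$ with unit direction $y$ meets $S$ in a circle of diameter $2|w^*y|$. The line $e+\mathbb C(\eta/5;1)$ therefore meets $S$ in a circle of diameter less than $\eta/2$. Choose $\hat w$ on this circle with $\Im(\hat w^*e)\ne0$.

Choose $\eta'<|\Im(\hat w^*e)|$ so small that every complex line through $\hat w$ and a point of $E=\{\|w-e\|\le\eta'\}$ meets $S$ in a set of diameter less than $\eta/2$. Every point of such a set is at distance less than $\eta$ from $e$.

Let $Y$ be $\eta'$-small. Apply Theorem II.1 to $f_1=-Y$, $f_2=\|w\|^2-1$, and $f_3=\eta'^2-\|w-e\|^2$. Evaluation at $-e$ shows that $\alpha>0$. Hence, after adding a multiple of $\|w\|^2-1$ to $Y$, we have

$$
Y(w)\ge(\|w-e\|^2-\eta'^2)/\alpha\qquad\text{for all }w.
$$

This modification does not affect either conclusion. Now $\{Y\le0\}$ is an ellipsoid inside $E$, and Lemma V.1 applies.

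It remains to check smallness. At $t=\sqrt{y_0}$, with $\delta=w-\hat w$,

$$
Y(w)-|u_t(w)|^2=\delta^*B\delta-\frac{|v^*B\delta|^2}{y_0}.
$$

If this is nonpositive and $\delta\ne0$, then

$$
\min_{\zeta\in\mathbb C}Y(\hat w+\zeta\delta)=y_0-\frac{|v^*B\delta|^2}{\delta^*B\delta}\le0.
$$

The line through $\hat w$ and $w$ then meets $E$. It follows that $Y-|u_t|^2>0$ on the compact set $\{w\in S:\|w-e\|\ge\eta\}$. This remains true for $t$ slightly below $\sqrt{y_0}$. Finally, $Y(e)-|u_t(e)|^2<0$. ∎

The next lemma lets us work with an arbitrary quadratic constraint.

**Lemma V.3:** Let $g$ be any quadratic function that is negative somewhere on the unit sphere. Suppose that (2), with this $g$, has $m$ nondegenerate spurious minimizers. Then the same holds for an ellipsoid with $D\succ0$, $\|a_0\|=1$, and $\epsilon>0$, whose feasible set is contained in the original one.

*Proof:* Let $a_0$ minimize $g$ on the sphere. The optimality conditions for the trust region subproblem [12] give a real $\lambda$ such that

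$$
g(a)+\lambda(\|a\|^2-1)=(a-a_0)^*D(a-a_0)-\epsilon,
$$

with $D\succeq0$ and $\epsilon=-g(a_0)>0$. Replace $D$ by $D+\theta I$ with $\theta>0$ small. The feasible set can only shrink. The nondegenerate minimizers persist, and their Lagrangian Hessians keep a negative eigenvalue. They remain spurious by Lemma II.2. ∎

*Proof of Theorem V.1, part 2:* Fix $\eta\in(0,1)$. Starting from $\eta_m=\eta$, use Lemma V.2 to choose $\eta_{m-1},\dots,\eta_0$. Put $Y_0=\|w-e\|^2-\eta_0^2/2$. We obtain affine functions $u_1,\dots,u_m$ such that $Y_j=Y_{j-1}-|u_j|^2$ is $\eta_j$-small, and each $\mathrm P(Y_{j-1},u_j)$ has a nondegenerate local minimizer with a value $t_j^2>0$.

Choose $\beta$ slightly larger than $1/\lambda_2$. Then $Q-\beta I$ has at least two negative and at least $m+2$ positive eigenvalues. Pair two negative eigenvectors with two positive ones. In each of the two resulting planes, choose a unit vector $v_k$ with $v_k^*(Q-\beta I)v_k=0$.

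Complete $v_1,v_2$ and $m$ further positive eigenvectors to an orthonormal basis. In the corresponding coordinates $a=(w;z;\xi)$, with $w\in\mathbb C^2$ and $z\in\mathbb C^m$,

$$
a^*(Q-\beta I)a=\sum_{l=1}^m\gamma_l|z_l|^2+(\text{terms containing }\xi),\qquad\gamma_l>0. \tag{19}
$$

For a small $\theta>0$, introduce variables $x,y$ by

$$
z_l=\theta^{m+1-l}x_l/\sqrt{\gamma_l},\qquad \xi=\theta^{2m+1}y,
$$

and define

$$
\begin{aligned}
g(a)&=Y_0(w)+\sum_l\big(|x_l|^2-2\Re(\bar x_lu_l(w))\big)+\|y\|^2\\
&=Y_m(w)+\sum_l|x_l-u_l(w)|^2+\|y\|^2.
\end{aligned} \tag{20}
$$

Fix $j$. Substitute $x_l=\theta^{l-j}x_l'$ for $l>j$, and divide (19) by $\theta^{2(m+1-j)}$. As $\theta\to0$, the coefficients of the problem converge to those of

$$
\begin{aligned}
\min\quad&|x_j|^2+\sum_{l>j}|x_l'|^2\\
\text{s.t.}\quad&\|w\|^2=1,\\
&Y_{j-1}(w)+|x_j|^2-2\Re(\bar x_ju_j(w))+\sum_{l<j}|x_l-u_l(w)|^2+\|y\|^2\le0.
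\end{aligned}
$$

Use $x_l-u_l(w)$ as variables for $l<j$. This problem is then $\mathrm P(Y_{j-1},u_j)$ with extra variables that enter the Lagrangian only through separate positive definite terms. It therefore has a nondegenerate local minimizer with value $t_j^2$.

By persistence, for small $\theta$ the original problem has, for every $j$, a nondegenerate local minimizer with

$$
f=\beta+\theta^{2(m+1-j)}\big(t_j^2+o(1)\big).
$$

These $m$ values are distinct and exceed $\beta$. The point $v_1$ is feasible and has $f=\beta$, so all $m$ minimizers are spurious.

By (20), $x$ and $y$ are bounded on the feasible set, uniformly in $\theta$. Every limit of feasible points as $\theta\to0$ thus has the form $(w;0;0)$ with $w\in S$ and $Y_m(w)\le0$. For small $\theta$, the feasible set therefore lies within distance $\eta$ of $v_1$. Lemma V.3 completes the proof. ∎

### C. Examples

*1) Example 1:* To keep the data integral, we use the sphere $\|a\|^2=9$ in $\mathbb C^2$. Let

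$$
R^{-1}=\begin{pmatrix}73&24+2i\\24-2i&10\end{pmatrix},\quad
D=\begin{pmatrix}2&1\\1&1\end{pmatrix},\quad
a_0=\begin{pmatrix}3\\0\end{pmatrix},\quad\epsilon=4.
$$

At $a=(2+i;-2i)$ both constraints are active, and (3) holds with $s=-1/2$ and $\nu=1/50$. A real basis of $T$ is $(-1+2i;2)$, $(2i;-1+i)$. In this basis the restriction of $H$ is

$$
\begin{pmatrix}12&15\\15&19\end{pmatrix}\succ0.
$$

Thus $a$ is a strict local minimizer, with value $325$. It is spurious, since its complex conjugate is feasible and has value $293$.

*2) Example 2:* We prove the second part of Theorem IV.1. Let $n\ge3$, and write $a=(w;z)$ with $w=v^*a$. On the unit sphere,

$$
f(a)=\frac{|w|^2}{\sigma^2+P}+\frac{\|z\|^2}{\sigma^2}, \tag{21}
$$

so minimizing $f$ is the same as minimizing $\|z\|^2$.

Apply Lemma V.1 with $k=1$, $Y(w)=|w-1|^2-1/2$, and $\hat w=i$, and let $u$ be the resulting affine function. Introduce variables $x,y$ by

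$$
z_1=\theta x,\qquad z_2=\theta^2(w+e^{i/10})+\theta^3y_2,\qquad z_l=\theta^3y_l\quad(l\ge3),
$$

and put $g=Y(w)+|x|^2-2\Re(\bar xu(w))+\|y\|^2$.

Dividing $\|z\|^2$ by $\theta^2$ and letting $\theta\to0$ gives $\mathrm P(Y,u)$ with the extra term $\|y\|^2$ in the constraint. Hence there is a nondegenerate local minimizer with $\|z\|^2$ of exact order $\theta^2$.

If we instead set $x=\theta x'$ and divide by $\theta^4$, the limit is

$$
\min\{|x'|^2+|w+e^{i/10}|^2:\ |w|=1,\ Y(w)+\|y\|^2\le0\}.
$$

For $x'=y=0$, this minimizes $2+2\cos(\varphi-1/10)$ over $|\varphi|\le\arccos(3/4)$. The objective decreases toward each endpoint with nonzero slope. Both endpoints therefore give nondegenerate local minimizers, and their values differ.

For small $\theta$ we obtain three nondegenerate local minimizers with distinct values. The two larger ones are spurious, and Lemma V.3 converts $g$ into an ellipsoid. ∎

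The local minimizers in this example do not depend on the source power $P$. By (21), as $P\to\infty$, the ratio of the largest of the three values to the optimal value becomes at least of order $\theta^{-2}$. The Capon power estimate $1/f(a)$ at a spurious minimizer can thus be smaller than the globally optimal one by an arbitrarily large factor.
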